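# On the Optimality of Linear Analogies in Low-Dimensional Word Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Word embeddings solve analogies by vector arithmetic. The attribute model of Korchinski, Karkada, Bahri and Wyart explains this when the co-occurrence matrix factorizes over attributes, the embedding is obtained by diagonalization, and each attribute has a dimension of its own. We give an explanation for many-valued attributes that needs none of these premises. We minimize the softmax skip-gram loss, with tied vectors, over all maps from $m$ words to $\mathbb R^K$, and let co-occurrence depend arbitrarily on which attributes two words share. We prove that:
(i) the optimal loss follows an explicit curve in $K$, attained to leading order by an embedding that is additive in the attributes;
(ii) if no attribute is nested in another, then above an explicit threshold $K_*\propto\log m$ every minimizer is additive up to a bounded error;
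(iii) $K_*$ is the sharp threshold at which near-optimal loss forces analogies to be solved up to $m^{o(1)}$ candidates, and the top-1 accuracy of every minimizer tends to one when $K\gg\log m$;
(iv) if one attribute is nested in another, near-optimal embeddings can violate their analogy completely.
For rare binary attributes, the same theory shows that every minimizer stores far more attributes than it has dimensions, in linear superposition.

## 1. Introduction and Motivation

The skip-gram model [1] assigns a vector $W_x\in\mathbb R^K$ to each word $x$ and trains these vectors to predict neighboring words. Nothing in the objective refers to analogies, yet the trained vectors satisfy relations such as

$$W_{\text{king}}-W_{\text{man}}+W_{\text{woman}}\approx W_{\text{queen}}.$$

Korchinski et al. [2] trace this property to the description of words by lists of attributes. If the attributes influence context independently, the pointwise mutual information (PMI) is a sum over attributes, and its eigenvectors are affine in them.

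Three questions remain.

- Is the factorization of co-occurrence the cause of linearity, or only a sufficient condition?
- Does linearity survive when the actual loss is minimized in a dimension far too small to fit the PMI? An unconstrained table of vectors might then do better with a nonlinear code.
- How large must $K$ be, and in which order are analogies learned? This question is raised in [2]. A spectral embedding spends one dimension per attribute value, which is prohibitive for attributes such as "country" or "verb stem".

We answer these questions for attributes that take many values, and the first two for binary attributes that are rare.

## 2. Our Contributions

(1). We determine the optimal skip-gram loss at each dimension, up to an explicit error (Theorem 1). To leading order it depends only on how often each single attribute is shared between a word and its context. The dependence between these events has no effect.

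(2). We show that the loss forces linearity, and locate the dimension at which each attribute appears. Analogies are solved in dimension logarithmic in the vocabulary size (Theorem 2). This holds even if co-occurring words never share more than one attribute.

(3). We identify the only obstruction. Near-optimal loss forces linearity if and only if no attribute is nested in another (Theorems 2 and 3).

(4). In the binary model of [2], with rare and strong attributes, we derive superposition without assuming a linear encoder (Theorem 4).

## 3. Related Work

Most explanations of analogies start from an embedding that reproduces the PMI, exactly or up to an error assumed or shown to be small [3–6]. Related analyses of the softmax loss also work where the dimension suffices to fit the data [7, 8]. In our main regime, $K\asymp\log m$, even the best embedding misses a constant fraction of the mutual information.

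The closest work is [2], whose appendix also treats three-valued attributes and couplings that keep the PMI bilinear. Its spectral approach has been extended to translation symmetry [9], hierarchies [10] and general groups [11]. Storan et al. [11] observe that interaction modes can reverse analogies. They conjecture that analogies persist because single-attribute modes lead the spectrum. In our models interaction modes can precede single-attribute modes, and the softmax loss discards them regardless.

Theories of superposition [12–15] study how many features fit in $K$ dimensions, and [13] finds losses that decay as $1/K$. These works take the encoder to be linear. Here linearity is a conclusion.

Our proofs borrow several ideas.

- The split of the loss into two terms parallels alignment and uniformity [16].
- Lemma 1 with $S=\emptyset$ is the isotropic case, in dual form, of the Gaussian self-coupling inequality of Zou et al. [17]. We include a short proof using the kernel representation of entropic self-transport [18].
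- Sorting the attributes into a chain is the device behind the Lovász extension [19].
- Our random additive embedding is a sparse superposition code [20].

## 4. A co-occurrence model with dependent attributes

A word is a list $x=(x_1,\dots,x_d)$ of $d\ge2$ attributes. Attribute $k$ takes finitely many values (at least two) with positive frequencies $\mu_k$, and $P(x)=\prod_k\mu_k(x_k)$. Let $H_k$ be the entropy of $\mu_k$. We write $H_S=\sum_{k\in S}H_k$, $H_{\le j}=H_{\{1,\dots,j\}}$ and $H=H_{\le d}$.

A word $X$ and its context $Y$ have the joint law

$$P(x,y)=P(x)P(y)\sum_{R\subseteq[d]}\nu(R)\prod_{k\in R}\frac{\delta(x_k,y_k)}{\mu_k(x_k)},\qquad \sum_R\nu(R)=1. \tag{1}$$

When $\nu\ge0$, the context copies a random set $R$ of attributes and redraws the others. We allow negative weights as long as $P(x,y)\ge0$. Define

$$\lambda_S=\sum_{R\supseteq S}\nu(R),\qquad \rho_k=\lambda_{\{k\}},\qquad \gamma=\min_{|S|\ge2}\Big(\min_{k\in S}\rho_k-\lambda_S\Big).$$

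We assume $1>\rho_1\ge\dots\ge\rho_d>0$ and set $\rho_0=1$. If $\nu\ge0$, then $\gamma=\min_{k\ne l}\Pr(k\in R,\ l\notin R)\ge0$.

**Binary models:** Take $x_k\in\{0,1\}$ and $\mu_k(1)=p_k$. If attributes are copied independently, Eq. 1 is the Kronecker model of [2], with $\rho_k=s_kp_k/(1-p_k)$. That paper takes $s_k\le1$. We allow any $s_k>0$ with $\rho_k<1$.

**Agreement models:** Let each attribute take $q$ equally likely values, so that $m=q^d$ and $H=\log m$. Fix any probability law $\pi$ on subsets of $[d]$ with $0<\pi_k:=\pi(k\in A)<1$. Draw $A\sim\pi$, and draw $Y$ uniformly among the words that agree with $X$ exactly on $A$. Co-occurrence is then an arbitrary function of the agreement pattern.

Expanding the factors $(1-\delta(x_k,y_k))/(q-1)$ gives Eq. 1 with

$$\lambda_S=\mathbb E\big(-\tfrac1{q-1}\big)^{|S\setminus A|}=\pi(S\subseteq A)+O(1/q).$$

In particular $\rho_k\le\pi_k$ and $\rho_k\to\pi_k$. In these models we fix $d$ and $\pi$ and take $q$ large.

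Attribute $k$ is *nested* in attribute $l\ne k$ if $\pi(k\in A,\ l\notin A)=0$. Co-occurring words then share $k$ only if they share $l$, as for a species and its genus. If there is no nested pair, $\gamma$ tends to a positive limit.

**Additive embeddings:** Every embedding has an orthogonal (Hoeffding) decomposition $W=\sum_SW^S$, characterized by $\mathbb E[W_X\mid X_R]=\sum_{S\subseteq R}W^S_X$ for all $R$. Its *nonlinear part* is $N=\sum_{|S|\ge2}W^S$. We call $W$ *additive* if $N=0$, that is, if $W_x=\sum_kw_k(x_k)$. We write $\|f\|^2=\mathbb E|f_X|^2$.

## 5. Word embedding from the skip-gram loss

As in [2], words and contexts share their vectors. The loss of an embedding, and the information it captures, are

$$L(W,b)=-\mathbb E\log\frac{e^{W_X\cdot W_Y+b_Y}}{\sum_ze^{W_X\cdot W_z+b_z}},\qquad \mathcal I(W)=H-\min_bL(W,b).$$

Let $\mathcal I_K$ be the supremum of $\mathcal I(W)$ over all embeddings in $\mathbb R^K$. We call $W$ *$\eta$-optimal* if $\mathcal I(W)\ge\mathcal I_K-\eta$, and a *minimizer* if it is $0$-optimal.

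**The loss curve:** Put $\iota(r)=-\frac12\log(1-r^2)$. For $t\ge0$, define $r=r(t)\in[0,1)$ and $g(t)$ by

$$\frac tK=\iota(r)+\frac r{1+r},\qquad g(t)=\frac{Kr}{1-r^2}.$$

Set $g(t)=0$ for $t<0$. Informally, $g(t)$ is the variance needed to keep $e^t$ words distinguishable in $K$ dimensions. Define

$$F(h)=h-\sum_{j=0}^{d-1}(\rho_j-\rho_{j+1})\,g(h-H_{\le j}),\qquad 0\le h\le H. \tag{2}$$

This function is strictly concave. Let $h_*$ be its maximizer, and put

$$F_*=F(h_*),\qquad V_k=g(h_*-H_{\le k-1})-g(h_*-H_{\le k}).$$

To state the error, single out one value $0$ of each attribute and call the other values *active*. Put $\ell_k(0)=0$, and $\ell_k(a)=-\log\mu_k(a)$ for $a\ne0$. Let $n$ be the mean number of active attributes of a word, and let $\sigma^2=\sum_k\operatorname{Var}\ell_k(X_k)$.

**Theorem 1**: *Consider any model of the form of Eq. 1 and any $K\ge1$.*

*(a) Every embedding satisfies $\mathcal I(W)\le F_*-\gamma\|N\|^2$.*

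*(b) Some additive embedding satisfies $\mathcal I(W)\ge F_*-\varepsilon$, where*

$$\varepsilon=2n+2\sigma+\sqrt{2nH/(1-\rho_1)}.$$

*Hence, if $\gamma>0$, every $\eta$-optimal embedding has $\|N\|^2\le(\varepsilon+\eta)/\gamma$.*

In agreement models $\varepsilon=O(\sqrt H)$, while $F_*\asymp H$ as soon as $K\gtrsim H$.

**Proof sketch**: An embedding must keep many words distinguishable while keeping co-occurring words close. Suppose it distinguishes $e^h$ words. After the first $j$ attributes are fixed, it must still distinguish $e^{h-H_{\le j}}$ words, which requires conditional variance $g(h-H_{\le j})$.

An interaction $W^S$ contributes to these conditional variances exactly as the least shared attribute in $S$ does. Contexts preserve it less often, by at least $\gamma$, so it is strictly more expensive. Conversely, Gaussian attribute vectors with variances $V_k$ meet all the requirements at once. Appendices A1 and A2 give the proof.

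**Result 1: attributes appear in sequence.** For $H_{\le k-1}<h<H_{\le k}$ we have $F'(h)=\rho_k-\Psi_k(h)$, where

$$\Psi_k(h)=\sum_{j<k}(\rho_j-\rho_{j+1})\frac{r(h-H_{\le j})}{1-r(h-H_{\le j})}.$$

For $h>0$ this quantity decreases strictly from $\infty$ to $0$ as $K$ grows. Put $K_1=0$. Define $K_k$ for $k\ge2$, and $K_*$, as the real solutions of

$$\Psi_k(H_{\le k-1})=\rho_k\qquad\text{and}\qquad\Psi_d(H)=\rho_d. \tag{3}$$

Then $K_1<\dots<K_d<K_*$. We have $V_k>0$ exactly when $K>K_k$, and $h_*=H$ exactly when $K\ge K_*$.

These values describe the optimal embeddings. Take an agreement model with distinct $\pi_k$, no nested pair, and $K\asymp H$. Then every $o(H)$-optimal embedding has $\|W^{\{k\}}\|^2=V_k+o(H)$ (Appendix A5).

**Result 2: the threshold is logarithmic.** In agreement models, $K_*/\log m$ converges to a positive constant that depends only on the $\pi_k$. If all $\rho_k$ equal $\rho$, Eq. 3 gives

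$$K_*=\frac{H}{\iota(\rho)+\rho/(1+\rho)}.$$

For $\rho=1/2$ this is about $2.1\log m$.

**Result 3: a $1/K$ law.** Since $g(t)=t+t^2/2K+O(t^3/K^2)$, for large $K/H$ the curve is

$$F_*=\sum_k\rho_kH_k-\frac1{2K}\sum_{j=0}^{d-1}(\rho_j-\rho_{j+1})(H-H_{\le j})^2+O(H^3/K^2).$$

In agreement models, the first term is the mutual information of $X$ and $Y$ up to $O(1)$.

## 6. A dimension threshold for solving analogies

Four words form an *analogy* $x:x'::y:y'$ if, for each $k$, either $x_k=x'_k$ and $y_k=y'_k$, or $x_k=y_k$ and $x'_k=y'_k$. A *random analogy* is drawn from any distribution on analogies under which each of the four words is uniform.

The *rank* of an analogy is the number of words at least as close as $y'$ to $W_{x'}-W_x+W_y$. Rank one is a top-1 success. The whole vocabulary competes, including the three query words, and ties count as failures.

**Theorem 2**: *Consider an agreement model with no nested pair, and fix $0<\delta<1$. There are constants $C,c>0$, depending only on $d,\pi,\delta$, such that the following hold for all large $q$ and every random analogy.*

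*(a) If $K\ge(1+\delta)K_*$, every $\eta$-optimal embedding satisfies, for all $k$ and all $u>0$,*

$$\|N\|^2\le C(1+\eta),\qquad \|W^{\{k\}}\|^2\ge\log q-C(1+\eta),\qquad \Pr(\text{rank}>e^u)\le\frac{C(1+\eta)}u.$$

*(b) If $K\ge(1+\delta)K_*$, every minimizer satisfies*

$$\Pr(\text{rank}>1)\le\frac C{\log\big(2+\min(K/\log m,\ \log m)\big)}.$$

*(c) If $K\le(1-\delta)K_*$, there is a $C\sqrt{\log m}$-optimal embedding in which every analogy has rank at least $m^c$.*

Thus a loss within $o(\log m)$ of the optimum forces rank $m^{o(1)}$ above $K_*$, and fails to do so below $K_*$. For minimizers, the rank stays bounded in probability just above the threshold. Their top-1 accuracy tends to one once $K\gg\log m$.

**Proof sketch**: A small nonlinear correction to the random additive embedding reduces the error in Theorem 1(b) to a constant (Appendix A3). Every minimizer then has a bounded nonlinear part. It also assigns most words a probability of order one of being their own context, which limits how many words can crowd together. For (b), we use the fact that a minimizer cannot be improved by adding noise to its attribute vectors. Appendix A4 gives the proof.

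**Removing pairs from the corpus:** Analogies are observed to survive when the word pairs that exemplify them are deleted [21], and [2] explains this as a small perturbation. Theorem 2 needs no smallness. For example, let $d\ge3$ and let $\pi$ be uniform on singletons. Words that share two or more attributes then never co-occur, and most entries of the PMI are $-\infty$. There is no nested pair, so the theorem applies.

## 7. Analogy structure under nested attributes

**Theorem 3**: *Consider an agreement model in which $k$ is nested in $l$, and let $K\ge K_*$. Draw an analogy uniformly among those in which $x'$ differs from $x$ exactly in $k$, and $y$ differs from $x$ exactly in $l$. There are $o(\log m)$-optimal embeddings for which, with probability tending to one, the offsets $W_{x'}-W_x$ and $W_{y'}-W_y$ have squared lengths at least $\log q$ and cosine $o(1)$.*

**Proof sketch**: Draw new vectors for attribute $k$ under each value of attribute $l$. Co-occurring words that share $k$ also share $l$, so they stay as close as before. See Appendix A5.

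## 8. Superposition of rare binary attributes

**Theorem 4**: *Consider binary models with $p_k=p\to0$ and $pd\to\infty$, so that $H\sim pd\log(1/p)=o(d)$. Suppose that $\rho_d$, $1-\rho_1$ and $\gamma$ are bounded away from zero. If $K\ge4H/\rho_d$, every $o(H)$-optimal embedding has the form*

$$W_x=w_0+\sum_{k=1}^dx_kw_k+N_x,\qquad \|N\|^2=o(H),$$

*and $|w_k|^2\ge(1-o(1))\log(1/p)$ for all but $o(d)$ attributes.*

The linear part has variance at least $(1-o(1))H$, so it dominates $N$. For independent copying, the condition on $\gamma$ follows from the other two. The proof is in Appendix A5.

With $n=pd$ active attributes per word, almost all $d$ attributes are therefore stored linearly in $O(n\log(d/n))$ dimensions. An embedding that depends on only $K$ of the attributes captures at most $KH/d$ nats, which is a vanishing fraction of the optimum at this dimension.

## 9. Discussion

In [2], embeddings are linear because they reproduce an additive matrix. The results above give a different mechanism, which operates when the PMI cannot be reproduced. Contexts preserve a single attribute more often than any conjunction containing it. When attributes are rare or many-valued, sums of attribute vectors already separate words as efficiently as any code can, to leading order. Conjunctions then add cost and bring almost no benefit. Nesting is exactly the case in which a conjunction costs nothing extra.

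### Limitations

We study global optima of the population softmax loss with tied vectors. Negative sampling, separate context vectors and training dynamics are not covered, and we report no experiments. Attributes may influence context in a dependent way, but their values within one word are independent, and all combinations occur.

The error in Theorem 1 is not small for common binary attributes such as gender. Theorem 4 controls the nonlinear part relative to the whole embedding, not relative to a single attribute flip. We do not know whether exact minimizers reach top-1 accuracy one immediately above $K_*$, nor whether they fail below it.

## References

[1] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. NeurIPS, 2013.

[2] D. J. Korchinski, D. Karkada, Y. Bahri, M. Wyart. On the emergence of linear analogies in word embeddings. arXiv:2505.18651.

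[3] S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. TACL, 2016.

[4] A. Gittens, D. Achlioptas, M. Mahoney. Skip-gram − Zipf + uniform = vector additivity. ACL, 2017.

[5] C. Allen, T. Hospedales. Analogies explained: towards understanding word embeddings. arXiv:1901.09813.

[6] K. Ethayarajh, D. Duvenaud, G. Hirst. Towards understanding linear word analogies. arXiv:1810.04882.

[7] Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam, V. Veitch. On the origins of linear representations in large language models. ICML, 2024.

[8] S. Freyaldenhoven. When can we work in embedding space? What text embeddings preserve. arXiv:2608.31059.

[9] D. Karkada, D. J. Korchinski, A. Nava, M. Wyart, Y. Bahri. Symmetry in language statistics shapes the geometry of model representations. arXiv:2602.15029.

[10] A. Nava, M. Wyart. Hierarchical concept geometry in language models emerges from word co-occurrence. arXiv:2605.23821.

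[11] L. Storan, A. Tolias, N. Miolane. Group-invariant statistics determine embedding geometry. arXiv:2610.00647.

[12] N. Elhage et al. Toy models of superposition. arXiv:2209.10652.

[13] Y. Liu, Z. Liu, J. Gore. Superposition yields robust neural scaling. arXiv:2505.10465.

[14] L. Guo, Y. Liu, J. Gore. Emergent phases of superposition: from partial to full representation. arXiv:2609.36455.

[15] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

[16] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[17] J. Zou, J. Chen, A. Özgür, J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041.

[18] J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.

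[19] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[20] A. Joseph, A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans. Inf. Theory, 2012.

[21] H.-Y. Chiang, J. Camacho-Collados, Z. Pardos. Understanding the source of semantic regularities in word embeddings. CoNLL, 2020.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendices

## A1. The upper bound

### Properties of $g$

For $t\ge0$, the ratio $(t-K\iota(r))/(1-r)$ is maximized at $r=r(t)$, where it equals $g(t)$. Hence $g$ is convex on $\mathbb R$, and

$$(1-r)g(t)+K\iota(r)\ge t\qquad\text{for all }t\in\mathbb R,\ 0\le r<1. \tag{4}$$

In particular $g(t)\ge t$. For $t>0$ and $r=r(t)$, differentiation gives

$$g'(t)=\frac1{1-r},\qquad g''(t)=\frac{(1+r)^2}{K(1-r)(1+r^2)}\ge\frac1K.$$

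The definition of $V_k$ and the inequality $F_*\ge F(0)=0$ give

$$\sum_{k>j}V_k=g(h_*-H_{\le j}),\qquad \sum_k(1-\rho_k)V_k=h_*-F_*,\qquad V:=\sum_kV_k\le\frac H{1-\rho_1}. \tag{5}$$

### Splitting the loss

For a real function $a$ on words, define

$$Z(a)=\sum_{x,y}P(x)P(y)\,e^{a(x)+a(y)-\frac12|W_x-W_y|^2},$$

$$h(W)=\max_a\{2\,\mathbb Ea(X)-\log Z(a)\},\qquad \mathcal E(W)=\tfrac12\mathbb E|W_X-W_Y|^2.$$

The maximum exists because the objective is unchanged by adding a constant to $a$, and tends to $-\infty$ as $\max a-\min a\to\infty$. We claim that

$$\mathcal I(W)=h(W)-\mathcal E(W). \tag{6}$$

Consider the law $Q(x,y)\propto P(x)P(y)e^{a(x)+a'(y)-\frac12|W_x-W_y|^2}$, with normalizing constant $Z(a,a')$. Its conditional $Q(y|x)$ is the softmax with $b_y=\log P(y)+a'(y)-\frac12|W_y|^2$. Computing $\mathbb E\log[Q(X,Y)/P(X)P(Y)]$ in two ways gives

$$\mathbb Ea+\mathbb Ea'-\log Z(a,a')-\mathcal E(W)=H-L(W,b)-\mathrm{KL}(P_X\|Q_X).$$

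For each $a'$, some $a$ makes $Q_X=P_X$. The left side is concave and symmetric in $(a,a')$, so it is maximized with $a=a'$. This proves Eq. 6. It also shows that at the optimal $a$, both marginals of $Q$ equal $P$.

### A Gaussian identity

Let $G_r=\mathcal N\big(0,\frac r{1-r^2}I_K\big)$ and $\varphi_r(u)=\frac12[(1-r)|u|^2+K\iota(r)]$. Completing the square shows that, for $U\sim G_r$ and every $u$,

$$\mathbb E\,e^{\varphi_r(u)+\varphi_r(U)-\frac12|u-U|^2}=1, \tag{7}$$

and that $U$ has mean $ru$ under this weight.

The Gaussian kernel is positive definite, so $\langle\alpha,\alpha'\rangle=\iint e^{-|u-u'|^2/2}\,d\alpha\,d\alpha'$ obeys the Cauchy–Schwarz inequality on finite measures. By Eq. 7, the measure $\alpha_r=e^{\varphi_r}G_r$ has norm one. Hence, for independent $U\sim G_r$ and $U'\sim G_{r'}$,

$$\mathbb E\,e^{\varphi_r(U)+\varphi_{r'}(U')-\frac12|U-U'|^2}\le1. \tag{8}$$

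**Lemma 1**: *Let $T_S=\mathbb E\big|W_X-\mathbb E[W_X|X_S]\big|^2$. Then $0\le h(W)\le H$, and $T_S\ge g(h(W)-H_S)$ for every $S\subseteq[d]$.*

*Proof.* Fix $a$ and $r$. For a value $z$ of $X_S$, put $\bar W_z=\mathbb E[W_X|X_S=z]$. Let $\alpha^z$ place mass $P(x|z)e^{a(x)}$ at $W_x-\bar W_z$ for each $x$. By Cauchy–Schwarz, Eq. 7 and Jensen's inequality,

$$\tfrac12\log\langle\alpha^z,\alpha^z\rangle\ge\log\langle\alpha^z,\alpha_r\rangle\ge\mathbb E\big[a(X)-\varphi_r(W_X-\bar W_z)\,\big|\,X_S=z\big].$$

Keeping only the pairs with $x_S=y_S$ gives $Z(a)\ge\sum_zP(z)^2\langle\alpha^z,\alpha^z\rangle$. By Jensen's inequality again,

$$\log Z(a)\ge-H_S+2\,\mathbb Ea-(1-r)T_S-K\iota(r).$$

Thus $h(W)-H_S\le(1-r)T_S+K\iota(r)$. Optimizing $r$ gives the bound on $T_S$. The case $S=[d]$, $r=0$ gives $h(W)\le H$, and the choice $a=0$ gives $h(W)\ge0$. ∎

### Proof of Theorem 1(a)

By Eq. 1,

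$$\mathbb E[W_X\cdot W_Y]=\sum_R\nu(R)\,\big\|\mathbb E[W_X|X_R]\big\|^2=\sum_S\lambda_S\|W^S\|^2.$$

Write $T_{\le j}=T_{\{1,\dots,j\}}=\sum_{S:\max S>j}\|W^S\|^2$. Since $\min_{k\in S}\rho_k=\rho_{\max S}$,

$$\mathcal E(W)=\sum_{S\ne\emptyset}(1-\lambda_S)\|W^S\|^2\ge\gamma\|N\|^2+\sum_{j=0}^{d-1}(\rho_j-\rho_{j+1})T_{\le j}. \tag{9}$$

With $h=h(W)$, Eq. 6 now gives

$$\mathcal I(W)\le F(h)-\gamma\|N\|^2-\sum_{j=0}^{d-1}(\rho_j-\rho_{j+1})\big[T_{\le j}-g(h-H_{\le j})\big]. \tag{10}$$

Every bracket is nonnegative by Lemma 1. ∎

If $\gamma\ge0$, Eq. 9 also gives $\mathcal I(W)\le H-(1-\rho_1)T_\emptyset$. Since $\mathcal I$ is continuous and translation invariant, minimizers exist.

## A2. Proof of Theorem 1(b)

Put $c_k=V_k/H_k$. Convexity of $g$ gives $c_1\ge\dots\ge c_d\ge0$. Draw independent vectors $w_k(a)\sim\mathcal N(0,c_k\ell_k(a)I_K/K)$ and set $W_x=\sum_kw_k(x_k)$. We write $\mathbb E_w$ for the average over these vectors.

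*Distance between co-occurring words.* By Eq. 1, $\Pr(Y_k\ne X_k\mid X_k)\le1-\rho_k$. Symmetry and Eq. 5 give

$$\mathbb E_w\mathcal E(W)=\sum_kc_k\,\mathbb E\big[\ell_k(X_k)\mathbf 1_{X_k\ne Y_k}\big]\le\sum_k(1-\rho_k)V_k=h_*-F_*.$$

*Choice of $a$.* Let $n_x$ be the number of active attributes of $x$. For a set $S$ of active attributes of $x$, put

$$\ell_x(S)=\sum_{k\in S}\ell_k(x_k),\qquad U_{x,S}=\sum_{k\notin S}w_k(x_k).$$

Choose $r_{x,S}$ so that $U_{x,S}\sim G_{r_{x,S}}$. Define

$$2a(x)=\min_S\big[\ell_x(S)+2\varphi_{r_{x,S}}(U_{x,S})\big]-n_x\log2.$$

*The partition function.* Given $x$ and $y$, let $S$ be the set of active attributes at which they use the same vector. Then $W_x-W_y=U_{x,S}-U_{y,S}$, these two terms are independent, and $\ell_x(S)=\ell_y(S)$. By Eq. 8,

$$\mathbb E_w\,e^{a(x)+a(y)-\frac12|W_x-W_y|^2}\le e^{\ell_x(S)}\,2^{-(n_x+n_y)/2}\le e^{\ell_x(S)}\,\frac{2^{-n_x}+2^{-n_y}}2.$$

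For fixed $x$ there are $2^{n_x}$ sets $S$. The words $y$ that produce a given $S$ have total probability at most $e^{-\ell_x(S)}$. By symmetry in $x$ and $y$, we get $\mathbb E_wZ(a)\le1$.

*The mean of $a$.* Fix $x$ and $S$, and write $r=r_{x,S}$. The bracket defining $a(x)$ equals $B_{x,S}-\zeta_{x,S}$, where

$$B_{x,S}=\ell_x(S)+(1-r)\sum_{k\notin S}c_k\ell_k(x_k)+K\iota(r),$$

and $\zeta_{x,S}$ has the law of $\frac r{1+r}(K-\chi^2_K)$.

Let $\omega_k=\min(1,(1-r)c_k)$, so that $B_{x,S}\ge\sum_k\omega_k\ell_k(x_k)+K\iota(r)$. The $\omega_k$ are nonincreasing and lie in $[0,1]$. Summation by parts therefore gives

$$\sum_k\omega_k\big(H_k-\ell_k(x_k)\big)\le M_x:=\max_{0\le j\le d}\sum_{k\le j}\big(H_k-\ell_k(x_k)\big).$$

If $j$ is the number of indices with $\omega_k=1$, Eqs. 5 and 4 give

$$\sum_k\omega_kH_k+K\iota(r)=H_{\le j}+(1-r)g(h_*-H_{\le j})+K\iota(r)\ge h_*.$$

Thus $B_{x,S}\ge h_*-M_x$ for all $S$. We have $0\le H_k-\mathbb E\ell_k(X_k)=-\mu_k(0)\log\mu_k(0)\le1-\mu_k(0)$. Doob's $L^2$ inequality then gives $\mathbb EM_X\le n+2\sigma$.

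It remains to bound $\zeta$. Let $v_x=\sum_kc_k\ell_k(x_k)$, so that $\frac r{1+r}\le\min(\frac12,v_x/K)$. For $s\ge0$ we have $\mathbb E e^{s(K-\chi_K^2)}\le e^{Ks^2}$, and hence $\mathbb E_we^{s\zeta_{x,S}}\le e^{s^2v_x/2}$. Summing over the $2^{n_x}$ sets and optimizing $s$ gives

$$\mathbb E_w\max_S\zeta_{x,S}\le\sqrt{2v_xn_x\log2}.$$

By Cauchy–Schwarz, the average of this bound over $x$ is at most $\sqrt{2Vn}$. With Eq. 5, we obtain $\mathbb E_w[2\,\mathbb Ea(X)]\ge h_*-\varepsilon$.

Equation 6 and $\mathbb E_w\log Z(a)\le0$ now give $\mathbb E_w\mathcal I(W)\ge F_*-\varepsilon$. ∎

## A3. The optimal loss up to a constant

**Lemma 2**: *In an agreement model with $q$ large and $K\ge K_*$, we have $\mathcal I_K\ge F(H)-C$, where $C$ depends only on $d$ and $\pi$.*

*Proof.* Here $h_*=H$ and $V\le CH\le C'K$. Constants may change from line to line.

*Construction.* Draw independent $z_k(a)\sim\mathcal N(0,I_K/K)$. Let $\Gamma_x$ be the $K\times d$ matrix with columns $z_k(x_k)$. Put $\Delta_x=\Gamma_x^\top\Gamma_x-I$, and let $|\Delta_x|$ be its Frobenius norm. Then $\mathbb E|\Delta_x|^2$ and $\mathbb E|\Delta_x|^3$ are $O(1/K)$.

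Let $u=(\sqrt{V_k})_k$, and let $u_B$ be $u$ with the entries outside $B$ set to zero. Define $\theta_x\in\mathbb R^d$ by

$$\theta_{x,k}=-\tfrac12(\Delta_x)_{kk}u_k-\sum_{l>k}(\Delta_x)_{kl}u_l.$$

Then $|\theta_x|\le\sqrt V|\Delta_x|$. For every *final segment* $B=\{j+1,\dots,d\}$,

$$\tfrac12u_B^\top\Delta_xu_B+\theta_x\cdot u_B=0. \tag{11}$$

For a large constant $\Lambda$, chosen below, set

$$W_x=\Gamma_x(u+\theta_x),\qquad a(x)=H/2-\Lambda K|\Delta_x|^2.$$

The mean of $2a$ is $H-O(1)$.

*Distance between co-occurring words.* Suppose $x$ and $y$ differ exactly on $B$. Put $U_x=\Gamma_xu_B$, $U_y=\Gamma_yu_B$ and $V_B=\sum_{k\in B}V_k$. Then

$$\begin{aligned}\tfrac12|W_x-W_y|^2={}&\tfrac12|U_x-U_y|^2+\theta_x\cdot\Gamma_x^\top(U_x-U_y)\\&+\theta_y\cdot\Gamma_y^\top(U_y-U_x)+\tfrac12|\Gamma_x\theta_x-\Gamma_y\theta_y|^2.\end{aligned} \tag{12}$$

The first term has mean $V_B$. The vector $U_y$ is centered and independent of $\Gamma_x$, and $\theta_x$ is centered. So the second term has mean $\mathbb E[\theta_x\cdot\Delta_xu_B]=O(V/K)$, as does the third. The last term also has mean $O(V/K)$.

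Since $\Pr(k\in B)\le1-\rho_k$, Eq. 5 shows that the mean of $\mathcal E(W)$ is at most $H-F(H)+O(1)$.

*The partition function.* By Eq. 6 and Jensen's inequality, it remains to show that $Z(a)$ has bounded mean. At most $e^{H_B}$ words differ from $x$ exactly on $B$. It therefore suffices to prove

$$\Theta_B:=\mathbb E\exp\Big(-\tfrac12|W_x-W_y|^2-\Lambda K\big(|\Delta_x|^2+|\Delta_y|^2\big)\Big)\le Ce^{-H_B}. \tag{13}$$

This is trivial for $B=\emptyset$. Otherwise, define $t>0$ by $g(t)=V_B$ and put $r=r(t)$. Then $U_x,U_y\sim G_r$, and $1-r$ is bounded below.

If $B$ is a final segment, then $t=H_B$. Suppose it is not. The bound $g''\ge1/K$ gives $V_k-V_{k+1}\ge(\log q)^2/K$. Comparing $B$ with the final segment of the same size gives $V_B\ge g(H_B)+(\log q)^2/K$. As $g'$ is bounded on $[0,t]$, we get $t\ge H_B+cV^2/K$.

Reweight the law of $(\Gamma_x,\Gamma_y)$ by $e^{\varphi_r(U_x)+\varphi_r(U_y)-\frac12|U_x-U_y|^2}$, and denote the new expectation by $\tilde{\mathbb E}$. The $K$ rows remain independent, identically distributed and Gaussian. By Eq. 7, each matrix keeps its law, and $\tilde{\mathbb E}[U_y|\Gamma_x]=rU_x$. Hence

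$$\xi_x=\Gamma_x^\top(U_x-U_y)-(1-r)u_B$$

is centered. So is $\xi_y$, defined symmetrically.

Each coordinate of $\xi_x$ or $\xi_y$ is a sum of $K$ independent centered products of two Gaussians, each of sub-exponential norm at most $b=C\sqrt V/K$. Bernstein's inequality [22, Theorem 2.8.1] bounds the probability that such a sum exceeds $s$ in absolute value by $2\exp(-c\min(s^2/(Kb^2),\,s/b))$. Therefore

$$\Xi=K\min\big(36,\ \max(|\xi_x|^2,|\xi_y|^2)/V\big)\qquad\text{satisfies}\qquad\tilde\Pr(\Xi>s)\le Ce^{-cs}.$$

Now drop the last term of Eq. 12, and use $2\varphi_r(U_x)=t+(1-r)u_B^\top\Delta_xu_B$. This gives

$$\Theta_B\le e^{-t}\,\tilde{\mathbb E}\exp\sum_{v\in\{x,y\}}\Big[-(1-r)\big(\tfrac12u_B^\top\Delta_vu_B+\theta_v\cdot u_B\big)-\theta_v\cdot\xi_v-\Lambda K|\Delta_v|^2\Big].$$

For final segments, the first term in the bracket vanishes by Eq. 11. For other sets it is at most

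$$2V|\Delta_v|\le\tfrac\Lambda2K|\Delta_v|^2+\frac{2V^2}{\Lambda K},$$

and $4V^2/(\Lambda K)\le t-H_B$ for large $\Lambda$. In both cases $\Theta_B\le e^{-H_B}\,\tilde{\mathbb E}e^{\Omega}$, where

$$\Omega=\sum_{v\in\{x,y\}}\Big[\sqrt V|\Delta_v||\xi_v|-\tfrac\Lambda2K|\Delta_v|^2\Big].$$

Let $\bar\Delta=\max(|\Delta_x|,|\Delta_y|)$. We always have $|\xi_v|\le3\sqrt V(1+\bar\Delta)$. There are two cases.

- If $\bar\Delta>1$, then $\Omega\le(12V-\Lambda K/2)\bar\Delta^2\le0$ for large $\Lambda$.
- If $\bar\Delta\le1$, then $|\xi_v|^2\le36V$. So $\Omega\le\sum_vV|\xi_v|^2/(2\Lambda K)\le C\,\Xi/\Lambda$.

Thus $\tilde{\mathbb E}e^\Omega\le C$ for large $\Lambda$, which proves Eq. 13. ∎

## A4. Proof of Theorem 2

### Part (a)

The left derivative $F'(H)=\rho_d-\Psi_d(H)$ is a continuous function of $(K/H,\rho)$, strictly increasing in $K/H$. Since $\rho_k\to\pi_k$, it is at least some $c>0$ when $K\ge(1+\delta)K_*$. Concavity gives $F(h)\le F(H)-c(H-h)$. Combining Eq. 10 with Lemma 2,

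$$\|N\|^2+H-h(W)\le C(1+\eta). \tag{14}$$

Lemma 1 with $S=[d]\setminus\{k\}$ gives $\|W^{\{k\}}\|^2+\|N\|^2\ge T_S\ge\log q-(H-h(W))$. This proves the first two bounds.

Take the optimal $a$, normalized so that $Z(a)=1$, and put $\beta_x=H-2a(x)$. The law $Q$ of Appendix A1 has uniform marginals, so

$$Q(y|x)=\exp\big(-\tfrac12(\beta_x+\beta_y)-\tfrac12|W_x-W_y|^2\big). \tag{15}$$

Taking $y=x$ shows that $\beta_x\ge0$. Also $\mathbb E\beta_X=H-h(W)$.

Fix $s>0$, and call $x$ *good* if $\beta_x\le s$ and *bad* otherwise. The fraction of bad words is at most $C(1+\eta)/s$. Two good words within distance $2\sqrt s$ satisfy $Q(y|x)\ge e^{-3s}$. Hence any ball of radius $\sqrt s$ contains at most $e^{3s}$ good words.

Let $n_s(y)$ count all words within distance $\sqrt s$ of $W_y$. Counting pairs in two ways gives

$$\mathbb E\big[n_s(X)\mathbf 1_{X\text{ good}}\big]\le e^{3s}.$$

The error $e=W_{x'}-W_x+W_y-W_{y'}$ of an analogy involves only $N$, so $\mathbb E|e|^2\le16\|N\|^2$. Every word counted in the rank lies within $2|e|$ of $W_{y'}$. Thus, except with probability $C(1+\eta)/s$, the word $y'$ is good and the rank is at most $n_s(y')$. Take $s=u/4$ and apply Markov's inequality to $n_s(y')$. ∎

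### Part (b)

The pair $(W,a)$ maximizes $2\,\mathbb Ea-\log Z(a)-\mathcal E(W)$. For a function $f$ on words, write $\partial f=f_x-f_y$. Let $D$ be the number of attributes in which $x$ and $y$ differ.

Stationarity under rescaling of $W$ gives

$$\tfrac12\mathbb E_Q|\partial W|^2=\mathcal E(W)\le H,$$

where the inequality follows from $\mathcal I(W)\ge0$. The second derivative in any direction $f$ is nonpositive, so

$$\mathbb E_Q|\partial f|^2-\mathbb E_P|\partial f|^2\le\mathbb E_Q(\partial W\cdot\partial f)^2.$$

Average this over $f_x=\sum_kz_k(x_k)$ with independent $z_k(a)\sim\mathcal N(0,I_K)$, for which $\partial f\sim\mathcal N(0,2DI_K)$. We obtain

$$\mathbb E_QD\le\mathbb E_PD+2dH/K.$$

Equation 9, Lemma 1, Eq. 14 and $g(t)\ge t$ give

$$\mathcal E(W)\ge\sum_k(1-\rho_k)\log q-C\ge(\mathbb E_PD)\log q-C.$$

Put $\tau=D\log q-\frac12|\partial W|^2$. The last two displays and stationarity show that $\mathbb E_Q\tau\le2H^2/K+C$.

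By Eq. 15, $Q(y|x)\le q^{-D}e^\tau$. Since $\sum_yq^{-D}\le2^d$, the negative part of $\tau$ has mean at most $2^d$ under $Q$. Distinct words with $|\partial W|^2\le\log q$ have $\tau\ge\frac12\log q$. With $\kappa=\min(K/H,H)$, Markov's inequality for the positive part of $\tau$ gives

$$Q\big(x\ne y,\ |\partial W|^2\le\log q\big)\le C/\kappa. \tag{16}$$

We may assume that $\kappa$ is large. Take $s=\frac14\log\kappa$, so that $4s\le\log q$ for large $q$. Call a good word *isolated* if no other good word lies within distance $2\sqrt s$. By Eqs. 15 and 16, the fraction of words that are good but not isolated is at most $Ce^{3s}/\kappa=C\kappa^{-1/4}$.

Each bad word lies within $\sqrt s$ of at most one isolated word. So the isolated words with $n_s>1$ are no more numerous than the bad words. As in part (a), it follows that $\Pr(\text{rank}>1)\le C/s+C\kappa^{-1/4}$. ∎

### Part (c)

The ratio $h_*/H$ is continuous in $(K/H,\rho)$, nondecreasing in $K$, and less than one for $K<K_*$. Hence $h_*\le H-c_0\log q$ for some fixed $c_0\in(0,1)$.

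Merge the values of attribute $d$ into $q'=\lceil q^{1-c_0/2}\rceil$ classes whose sizes differ by at most one. The merged model still satisfies Eq. 1, with the same $\nu$. Its total entropy exceeds $h_*$ for large $q$. Its function $F$ is given by the same formula, which does not involve $H_d$, so it has the same $F_*$.

In the merged model $n\le d$ and $\sigma=O(1)$. Theorem 1(b) provides an embedding with $\mathcal I\ge F_*-C\sqrt H$. By Eq. 6, it captures at least as much information when viewed as an embedding of the original words, for which $\mathcal I_K\le F_*$. Each of its vectors is shared by at least $\lfloor q/q'\rfloor\ge m^c$ words. ∎

## A5. Remaining proofs

### Attribute norms in Result 1

We have $\mathcal I(W)\ge F_*-o(H)$. By Eq. 10, $F_*-F(h)$, $\|N\|^2$ and every bracket are $o(H)$. The bound $g''\ge1/K$ gives

$$F_*-F(h)\ge(1-\rho_1)(h-h_*)^2/2K,$$

so $h=h_*+o(H)$. Since $g'$ is bounded on $[0,H]$, we get $T_{\le j}=g(h_*-H_{\le j})+o(H)$ for all $j$. Finally, $T_{\le k-1}-T_{\le k}$ differs from $\|W^{\{k\}}\|^2$ by at most $\|N\|^2$. ∎

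### Proof of Theorem 3

Here $\gamma\ge-C/q$, and $\lambda_S\le1-c$ for $S\ne\emptyset$. Any $W$ with $\mathcal I(W)\ge0$ has $c\|N\|^2\le\mathcal E(W)\le H$. Theorem 1(a) therefore gives $\mathcal I_K\le F_*+o(1)$.

In Appendix A2, replace $w_k(x_k)$ by vectors $w_k(x_k,x_l)$ with the same law, independent for different pairs $(x_k,x_l)$. The three estimates remain valid.

- Under $P$, the event $X_k=Y_k$ implies $X_l=Y_l$, so $\mathbb E_w\mathcal E(W)$ is unchanged.
- Words that use the same vector at an attribute still agree on that attribute, so $\mathbb E_wZ(a)\le1$ still holds.
- The law of each $a(x)$ is unchanged.

The nonnegative quantity $\mathcal I_K-\mathcal I(W)$ thus has mean $O(\sqrt H)$. It is at most $H^{3/4}$ with probability tending to one.

With probability $1-O(1/q)$, both $x_k$ and $x'_k$ are active. The two offsets are then independent with law $\mathcal N(0,2V_kI_K/K)$. Since $V_k\ge\log q$ and $K\to\infty$, they have the stated lengths and cosine with probability tending to one. By Markov's inequality, some realization of $W$ is $H^{3/4}$-optimal and has these properties for a fraction $1-o(1)$ of the analogies. ∎

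### Proof of Theorem 4

Here $n=pd$ and $\sigma\le\sqrt{pd}\,\log(1/p)$, so $\varepsilon=o(H)$. For $0\le t\le H$ we have $r(t)\le2H/K\le\rho_d/2$. Hence $\Psi_d(H)\le\rho_d/2$ and $F'(H)\ge\rho_d/2$. Equation 10 and Theorem 1(b) give $\|N\|^2=o(H)$ and $h(W)=H-o(H)$.

Write $W^{\{k\}}_x=(x_k-p)w_k$. For any set $J$ of attributes, Lemma 1 with $S=[d]\setminus J$ gives

$$p\sum_{k\in J}|w_k|^2+\|N\|^2\ge T_S\ge H_J-o(H)\ge|J|\,p\log(1/p)-o(H).$$

Fix $\delta>0$ and take $J=\{k:|w_k|^2<(1-\delta)\log(1/p)\}$. Then $\delta|J|\,p\log(1/p)=o(H)$, so $|J|=o(d)$. Letting $\delta\to0$ slowly completes the proof. ∎
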